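\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\title{\LARGE \bf The Oracle Complexity of Risk-Aware Reinforcement Learning with an Optimal Transport Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to make reinforcement learning (RL) aware of risk is to charge a policy the quadratic Optimal Transport (OT) cost between its state distribution and a target. The resulting objective is then passed to an ordinary RL solver in the form of modified rewards. We determine how well any such scheme can perform. For states in the unit ball of $\R^d$, risk sensitivity $\lambda$ and discount factor $\gamma$, the minimax loss after $N$ solver calls is $\Theta(\gamma\lambda N^{-2/d})$. The constants are absolute, and the number of states plays no role. The lower bound covers all randomized algorithms, all reward functions and all stationary output policies. It is attained by a cutting-plane method that prices a grid of transport hubs. If the calls are made in a bounded number of batches, the minimax loss is instead $\Theta(\gamma\lambda(\log N)^{-2/d})$. Repeated revision of the penalty therefore saves exponentially many calls.
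\end{abstract}

\section{INTRODUCTION}

Safety requirements often concern where an agent spends its time. Baheri \cite{baheri} expresses them by a risk distribution over states. His objective subtracts from the return a multiple of the OT cost, for the squared Euclidean distance, between this distribution and the state distribution of the policy. His theorems describe exact optimizers, and to find them he proposes Q-learning with a penalty $C(s)$ subtracted from the reward. The proposed penalty is the total OT cost, which is the same at every state, and no convergence guarantee is given. One could try to improve the method by designing better penalties, solving several times and combining the answers. This paper asks how far those improvements can go.

Reductions of this kind are standard for objectives that are concave in the occupancy measure \cite{hazan,zahavy}. Zahavy et al.\ \cite{zahavy} observe that one reward does not suffice and obtain error $O(N^{-1/2})$ from $N$ rewards, with a constant that can grow with the state space. Aggregating nearby states and applying a cutting-plane method \cite{bubeck} gives error $N^{-1/d}$, up to logarithms. The strongest general result we know is that of Bullins et al.\ \cite{bullins}, who bound first-order oracle complexity by the sequential fat-shattering dimension. For optimization over Lipschitz functions of $d$ variables, their rate is $\widetilde\Theta_d(N^{-1/d})$. Combined with the entropy of convex functions \cite{bronshtein}, their general bound can be expected to give $N^{-\min\{1,2/d\}}$ for our problem, up to logarithmic and dimension-dependent factors. The implementation they describe takes exponential time. Our upper bound has neither factor, reaches $N^{-2}$ on the line, and comes from an explicit convex search in fewer than $N$ variables.

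Several of our tools are borrowed. Transport through a few hubs appears in \cite{forrow,papadakis}. The smoothness of the hub prices is an instance of Lasry--Lions regularization \cite{lasry}, and our volume estimate adapts the entropy calculation of \cite{kolmogorov}. Recovering a primal solution from cuts is the idea behind accuracy certificates \cite{nor}. The lower bounds build on the sparsity obstruction for Frank--Wolfe methods \cite{jaggi} and on Nemirovski's layered construction for parallel optimization \cite{nemirovski}. The latter hides its layers by additive offsets, which an algorithm that chooses its own rewards could cancel. We hide them by stochastic dominance instead. The paper makes two contributions:

\begin{itemize}
\item We find the minimax loss after $N$ adaptive solver calls, up to absolute constants, jointly in $N$, $d$, $\gamma$ and $\lambda$.
\item We prove a lower bound for every number of batches of calls. It is tight for a bounded number of batches, where it shows an exponential price for limited adaptivity.
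\end{itemize}

\section{Preliminaries}

\subsection{Reinforcement Learning}

We consider a Markov Decision Process (MDP) with finite state set $\mathcal S$, finite action set $\mathcal A$, transition kernel $\mathcal P$, real reward $R$ and initial distribution $\mu_0$. The states are points of the Euclidean unit ball $B\subset\R^d$. Policies are stationary and may be randomized. For $0<\gamma<1$, the occupancy measure of $\pi$ is
\[
\rho_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi(s_t=s,\ a_t=a).
\]
We use $\gamma=1$ for the average-reward criterion. In that case every policy is assumed to have a unique stationary distribution, and $\rho_\pi$ is its stationary state-action distribution. The state marginal of $\rho_\pi$ is $p_\pi$.

Under either criterion, a convex combination $\rho$ of occupancy measures is the occupancy measure of the policy $\pi(a|s)\propto\rho(s,a)$ \cite{puterman}. We call this policy a \emph{mixture}. We also put $\nu=(1-\gamma)\mu_0$, so that $p_\pi-\nu$ is a nonnegative measure of mass $\gamma$ for every $\pi$.

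\subsection{Optimal Transport Theory}

For nonnegative measures $p,p'$ of equal mass on $\mathcal S$, let
\[
D_{OT}(p,p')=\min_\Gamma\sum_{x,y}\|x-y\|^2\,\Gamma(x,y),
\]
where $\Gamma\ge0$ has marginals $p$ and $p'$. Call functions $\phi,\psi$ on $\mathcal S$ \emph{admissible} if $\phi(x)+\psi(y)\le\|x-y\|^2$ for all $x,y$. Kantorovich duality \cite{villani} states that
\begin{equation}\label{eq:dual}
D_{OT}(p,p')=\max_{(\phi,\psi)\text{ admissible}}\ip{\phi}{p}+\ip{\psi}{p'}.
\end{equation}
For probability measures, $\TV(p,p')=\max_H|p(H)-p'(H)|$.

\subsection{Auxiliary Results}

We use three further published facts.

\emph{Gr\"unbaum's inequality} \cite{grunbaum}. Each side of a hyperplane through the centroid of a convex body contains at most $1-1/e<2/3$ of its volume.

\emph{Moreau envelopes} \cite{bauschke}. For convex $F:\R^d\to\R$, the minimum $M(z)=\min_x\{F(x)+\frac12\|x-z\|^2\}$ is attained at a unique point $\prox(z)$. The function $M$ is differentiable, with $\nabla M(z)=z-\prox(z)\in\partial F(\prox(z))$. The map $2\prox-\mathrm{Id}$ is $1$-Lipschitz.

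\emph{The DKW inequality} \cite{massart}. The empirical distribution function of $n$ i.i.d.\ real samples differs from the true one by more than $\delta$ in supremum norm with probability at most $2e^{-2n\delta^2}$.

\section{Risk-Aware Reinforcement Learning with a Risk-Neutral Solver}

\head{Problem Formulation.} Given a risk distribution $p_r$ on $\mathcal S$ and $\lambda>0$, the objective is
\begin{equation}\label{eq:J}
J(\pi)=\ip{R}{\rho_\pi}-\lambda D_{OT}(p_\pi,p_r).
\end{equation}
Its maximum is $J^*$, and the \emph{loss} of $\pi$ is $J^*-J(\pi)$. Both terms of \eqref{eq:J} use the same criterion. In \cite{baheri}, a discounted return is paired with a stationary distribution. Our lower bounds also cover that pairing, as explained in Section V.

An algorithm knows all the data except $\mathcal P$. In one \emph{call}, it submits any reward $f:\mathcal S\times\mathcal A\to\R$. The solver returns a deterministic policy maximizing $\ip{f}{\rho_\pi}$, together with its occupancy measure. This is the exact form of the planning and density oracles of \cite{hazan}. An \emph{$\eta$-accurate} solver may miss the maximum by $\eta$. After at most $N$ calls, the algorithm outputs any policy.

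Let $\mathcal E(N)$ be the infimum, over randomized algorithms, of the worst expected loss. The worst case is over all MDPs, risk distributions and exact solvers, with $d,\gamma,\lambda$ fixed. Define $\mathcal E_b(N)$ likewise for algorithms that make their $N$ calls in at most $b$ batches, where a call may depend only on the answers from earlier batches.

\head{Dispatch Environments.} Both lower bounds use the following MDPs. The states are the origin and $m$ \emph{sites} $x_1,\dots,x_m\in B$, with all pairwise distances at least $(m+1)^{-1/d}$. They can be chosen greedily, because $m$ balls of that radius have less volume than $B$. The agent starts at the origin, where action $a$ moves it to a site drawn from a distribution $P_a$. At a site, every action returns it to the origin.

Put $\theta=\gamma/(1+\gamma)\in[\gamma/2,1/2]$. A policy with $w=\pi(\cdot|0)$ has
\[
p_\pi=(1-\theta)\delta_0+\theta P_w,\qquad P_w=\sum_aw(a)P_a.
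\]
Let $q$ be uniform on the sites, and set $R=0$ and $p_r=(1-\theta)\delta_0+\theta q$. In our instances some $w$ has $P_w=q$, so $J^*=0$. Every plan from $p_\pi$ to $p_r$ moves mass at least $\theta\,\TV(P_w,q)$ between distinct states. Hence
\begin{equation}\label{eq:tv}
J^*-J(\pi)\ge\frac{\gamma\lambda}{2}(m+1)^{-2/d}\,\TV(P_w,q).
\end{equation}

We fix the following exact solver. Actions have integer labels, and ties go to the smallest label. At each site it takes an action attaining $\bar f(x)=\max_af(x,a)$. At the origin it maximizes the score
\begin{equation}\label{eq:score}
(1-\theta)f(0,a)+\theta\ip{\bar f}{P_a}.
\end{equation}
Given $f$, its whole answer is determined by the chosen pair $(a,P_a)$.

\head{Hub Pricing Algorithm.} We now return to general MDPs. Fix $h\in(0,1]$. The \emph{hubs} $c_1=0,c_2,\dots,c_k$ are the points of $(h/\sqrt d)\mathbb Z^d\cap B$, in order of nondecreasing norm. Rounding coordinates toward zero shows that every point of $B$ is within $h$ of a hub. For $i\ge2$, moving one nonzero coordinate of $c_i$ one step toward zero gives a \emph{parent} $c_{i'}$, with $i'<i$ and $\|c_i-c_{i'}\|\le h$. The grid cubes centered at the hubs lie in $\frac32B$, and $\vol B\le(2\pi e/d)^{d/2}$. Therefore $k\le(7/h)^d$.

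A price vector $u\in\R^k$ defines the state penalty
\begin{equation}\label{eq:C}
C_u(x)=\min_i\{2\|x-c_i\|^2+u_i\}
\end{equation}
and the number
\begin{equation}\label{eq:Psi}
\Psi(u)=\min_\xi\{D_{OT}(\nu,p_r-\xi)+\ip{C_{-u}}{\xi}\}.
\end{equation}
Here $\xi$ ranges over measures of mass $\gamma$ with $0\le\xi\le p_r$. This is a linear program in known data. For $\gamma=1$ its value is simply $\ip{C_{-u}}{p_r}$.

A \emph{call at prices $u^t$} submits the reward $R(s,a)-\lambda C_{u^t}(s)$. Let $\rho_t$ be the returned measure, $p_t$ its state marginal, and $\xi_t$ a minimizer for $\Psi(u^t)$. Send each state $x$ to a hub attaining $C_{u^t}(x)$, and let $\alpha_t\in\R^k$ be the image of $p_t-\nu$. Send each state $y$ to a hub attaining $C_{-u^t}(y)$, and let $\beta_t$ be the image of $\xi_t$. Both images have mass $\gamma$, so the \emph{imbalance} $g_t=\alpha_t-\beta_t$ satisfies
\begin{equation}\label{eq:g}
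\textstyle\sum_ig_{t,i}=0,\qquad\|g_t\|_1\le2\gamma.
\end{equation}

To choose prices, we attach an auxiliary slope $v_i\in\R^d$ to each hub. Let $U_0\subset\R^{(d+1)k}$ be the convex body of pairs $(u,v)$ satisfying, for all $i\ge2$,
\begin{equation}\label{eq:U}
\begin{gathered}
|u_1|\le h^2,\quad\|v_1\|\le4+h,\quad\|v_i-v_{i'}\|\le6h,\\
|u_i-u_{i'}-\ip{v_{i'}}{c_i-c_{i'}}|\le5h^2.
\end{gathered}
\end{equation}
Call a point of a convex body \emph{balanced} if each side of every hyperplane through it contains at most $2/3$ of the volume. The centroid is balanced. For $t=1,\dots,N$:
\begin{enumerate}
\item Take a balanced point $(u^t,v^t)$ of $U_{t-1}$.
\item Call the solver at prices $u^t$. If $g_t=0$, leave the loop.
\item Set $U_t=\{(u,v)\in U_{t-1}:\ip{g_t}{u-u^t}\ge0\}$.
\end{enumerate}
The output is the mixture of the returned policies that maximizes $J$. It is found by one linear program.

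\section{Theoretical Results}

The four theorems form two pairs, each consisting of a lower bound and an algorithm.

\head{Limit of Reward Modification (Theorem 1):} No algorithm achieves a loss of smaller order than $\gamma\lambda N^{-2/d}$.

\head{Optimality of Hub Pricing (Theorem 2):} The algorithm of Section III attains this order in every MDP.

\head{Necessity of Adaptivity (Theorem 3):} With $b$ batches, $N$ calls are worth no more than $O(b^3\log N)$ adaptive ones, up to a constant factor in the loss.

\head{Fixed Lists of Penalties (Theorem 4):} A single batch matches Theorem 3 when $b$ is bounded.

\head{Theorem 1.} \textit{For all $N,d\ge1$, $\gamma\in(0,1]$ and $\lambda>0$,}
\[
\mathcal E(N)\ge\frac{\gamma\lambda}{16}(5N)^{-2/d}.
\]
\textit{The bound holds on MDPs with deterministic transitions, $4N+1$ states and $O(N^3)$ actions. On each of them it also bounds the loss of every mixture of $N$ deterministic policies, however obtained.}

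\head{PROOF.} Take a dispatch environment with $m=4N$ sites and $L=128m^3$ actions. Choose distinct labels $a_1,\dots,a_m$ uniformly at random. Action $a_i$ leads to $x_i$, and all other actions lead to $x_1$. The uniform distribution on the $a_i$ gives $P_w=q$. A mixture of $N$ deterministic policies reaches at most $N$ sites, so it has $\TV(P_w,q)\ge3/4$. By \eqref{eq:tv}, this proves the last assertion.

Now take any algorithm and fix its random bits. Each answer is determined by an action and its destination. Over all instances, the algorithm thus has at most $(Lm)^N$ possible outputs $w$. Call an action \emph{heavy} for $w$ if $w(a)\ge1/(2m)$. There are at most $2m$ heavy actions. For fixed $w$, the probability that at least $2N$ of the $a_i$ are heavy is at most $\binom m{2N}(2m/L)^{2N}$. The probability that this happens for some possible output is at most
\[
(Lm)^N\,2^{4N}\Big(\frac{2m}L\Big)^{2N}=\Big(\frac{64m^3}L\Big)^N\le\frac12.
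\]
Otherwise, at least $2N$ indices $i\ge2$ satisfy $P_w(x_i)=w(a_i)<1/(2m)$, and then $\TV(P_w,q)\ge1/4$. Hence $\mathbb E\,\TV(P_w,q)\ge1/8$. This remains true after averaging over the random bits, so it holds for some fixed instance. Apply \eqref{eq:tv} with $m+1\le5N$. \hfill$\blacksquare$

\head{Implications.} Loss $\varepsilon$ requires at least $\frac15(\gamma\lambda/(16\varepsilon))^{d/2}$ calls. Taking $N=1$ shows that a deterministic greedy policy loses at least $\gamma\lambda/400$ in a five-state MDP. No redefinition of the penalty in the Q-learning update of \cite{baheri} can remove that loss.

\head{Theorem 2.} \textit{For every $N\ge1$, there is an algorithm that makes at most $N$ calls to an $\eta$-accurate solver and, in every MDP, has loss at most}
\[
400\,\gamma\lambda\,(10d/N)^{2/d}+\eta.
\]

\head{PROOF.} Set $h=7(10d/N)^{1/d}$. We prove the bound $8\gamma\lambda h^2+\eta$. Let $\rho^*$ be an optimal occupancy measure, with state marginal $p^*$. Split an optimal plan from $p^*$ to $p_r$, row by row, as $\Gamma_0+\Gamma_1$ with first marginals $\nu$ and $p^*-\nu$.

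If $h>1$, submit $R$ and output the answer $\pi$. Keeping $\Gamma_0$ and coupling the remaining mass $\gamma$ arbitrarily gives $D_{OT}(p_\pi,p_r)\le D_{OT}(p^*,p_r)+4\gamma$. The loss is at most $4\gamma\lambda+\eta$, which suffices. For $h\le1$, we run hub pricing and use four properties.

\head{Approximation property:} Put $\Lambda_u(p)=\ip{C_u}{p-\nu}+\Psi(u)$. A call at any prices $u^t$ satisfies
\begin{equation}\label{eq:approx}
\ip R{\rho_t}-\lambda\Lambda_{u^t}(p_t)\ge J^*-4\gamma\lambda h^2-\eta.
\end{equation}
To see this, use the identity
\[
2\|x-c\|^2+2\|y-c\|^2=\|x-y\|^2+4\big\|\tfrac{x+y}2-c\big\|^2.
\]
Choosing a hub within $h$ of the midpoint of $x$ and $y$ gives
\[
C_u(x)+C_{-u}(y)\le\|x-y\|^2+4h^2
\]
for every $u$. Integrate this against $\Gamma_1$, and take $\xi$ in \eqref{eq:Psi} to be the second marginal of $\Gamma_1$. Since $\Gamma_0$ couples $\nu$ with $p_r-\xi$, we obtain
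\[
\Lambda_u(p^*)\le D_{OT}(p^*,p_r)+4\gamma h^2.
\]
The expression $\ip R\rho-\lambda\Lambda_{u^t}(p)$ differs from the solver's objective by a constant. Comparing $\rho_t$ with $\rho^*$ proves \eqref{eq:approx}.

\head{Smoothness property:} Let $\mathcal F$ consist of the differentiable $\omega:\R^d\to\R$ with $4$-Lipschitz gradient and $\|\nabla\omega(0)\|\le4$. For every admissible $(\phi,\psi)$, some $\omega\in\mathcal F$ satisfies
\begin{equation}\label{eq:smooth}
\begin{aligned}
\phi(x)&\le2\|x-c\|^2+\omega(c),\\
\psi(y)&\le2\|y-c\|^2-\omega(c)
\end{aligned}
\end{equation}
for all $x,y\in\mathcal S$ and $c\in\R^d$. To construct it, define on $\R^d$
\begin{align*}
\bar\phi(x)&=\min_{y\in\mathcal S}\{\|x-y\|^2-\psi(y)\},\\
\omega(c)&=\sup_{x\in\R^d}\{\bar\phi(x)-2\|x-c\|^2\}.
\end{align*}
The first inequality in \eqref{eq:smooth} holds because $\phi\le\bar\phi$ on $\mathcal S$. The second holds because $\bar\phi(x)+\psi(y)\le\|x-y\|^2\le2\|x-c\|^2+2\|y-c\|^2$ for all $x\in\R^d$.

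Write $\bar\phi(x)=\|x\|^2-2F(x)$. The function $F$ is a maximum of affine functions with slopes in $B$, so it is convex and $1$-Lipschitz. Completing the square gives $\omega(c)=2\|c\|^2-2M(2c)$, where $M$ is the Moreau envelope of $F$. Thus
\[
\nabla\omega(c)=2\,(2\prox-\mathrm{Id})(2c),
\]
which is $4$-Lipschitz. Finally, $-\prox(0)$ is a subgradient of $F$, so $\|\nabla\omega(0)\|=4\|\prox(0)\|\le4$.

\head{Certificate property:} For $\omega\in\mathcal F$, put $u^\omega_i=\omega(c_i)-\omega(0)$. Suppose that a finite set of calls satisfies
\begin{equation}\label{eq:cert}
\min_t\ip{g_t}{u^\omega-u^t}\le4\gamma h^2\quad\text{for every }\omega\in\mathcal F.
\end{equation}
Then the best mixture of their answers has loss at most $8\gamma\lambda h^2+\eta$.

Fix an admissible pair and take $\omega$ as in \eqref{eq:smooth}. If call $t$ sends $x$ to hub $i$ in forming $\alpha_t$, and $y$ to hub $j$ in forming $\beta_t$, then
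\begin{align*}
\phi(x)&\le C_{u^t}(x)+(\omega(c_i)-u_i^t),\\
\psi(y)&\le C_{-u^t}(y)-(\omega(c_j)-u_j^t).
\end{align*}
Integrate these against $p_t-\nu$ and $\xi_t$, respectively, and add the inequality $\ip\phi\nu+\ip\psi{p_r-\xi_t}\le D_{OT}(\nu,p_r-\xi_t)$. The entries of $g_t$ sum to zero, so the result is
\[
\ip\phi{p_t}+\ip\psi{p_r}\le\Lambda_{u^t}(p_t)+\ip{g_t}{u^\omega-u^t}.
\]
Together with \eqref{eq:approx} and \eqref{eq:cert}, this gives
\begin{multline*}
\inf_{(\phi,\psi)}\max_w\sum_tw_t\big[\ip R{\rho_t}-\lambda\ip\phi{p_t}-\lambda\ip\psi{p_r}\big]\\
\ge J^*-8\gamma\lambda h^2-\eta,
\end{multline*}
where $w$ ranges over probability vectors on the calls. The sum is affine in each argument, both domains are convex, and the simplex is compact. The minimax theorem therefore allows us to exchange the infimum and the maximum. By \eqref{eq:dual}, the left side is then the value of $J$ at the best mixture.

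\head{Volume property:} Let $z^\omega=(u^\omega,(\nabla\omega(c_i))_i)$ and
\[
W=\{(u,v):|u_i|\le h^2,\ \|v_i\|\le h\text{ for all }i\}.
\]
Then, for all $\omega\in\mathcal F$,
\begin{equation}\label{eq:vol}
z^\omega+W\subseteq U_0,\qquad\ln\frac{\vol U_0}{\vol W}\le4d\,(7/h)^d.
\end{equation}
For the inclusion, the conditions on $u_1$ and $v_1$ in \eqref{eq:U} are immediate. Between a hub and its parent, the gradient of $\omega$ changes by at most $4h$, and the first-order Taylor remainder is at most $2h^2$ in absolute value. Adding a point of $W$ increases these quantities by at most $2h$ and $3h^2$.

For the volume, consider the linear map that keeps $(u_1,v_1)$ and replaces each other $(u_i,v_i)$ by
\[
(u_i-u_{i'}-\ip{v_{i'}}{c_i-c_{i'}},\ v_i-v_{i'}).
\]
It is triangular with unit diagonal, and it maps $U_0$ onto a product of intervals and balls. Hence
\[
\vol U_0/\vol W=(1+4/h)^d\,(5\cdot6^d)^{k-1}.
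\]
With $K=(7/h)^d\ge k$, the logarithm of this ratio is at most $\ln K+dK\ln30\le(1/e+\ln30)\,dK\le4dK$.

\smallskip
It remains to verify \eqref{eq:cert} for the algorithm. This is immediate if some $g_t$ is zero. Otherwise $\vol U_N\le(2/3)^N\vol U_0$. Our choice of $h$ gives $4d(7/h)^d=0.4N<N\ln(3/2)$, so $\vol U_N<\vol W$. For each $\omega\in\mathcal F$, some point $(u,v)$ of $z^\omega+W$ was therefore removed at some step $t$. This means $\ip{g_t}{u-u^t}<0$. Since $\|u-u^\omega\|_\infty\le h^2$, \eqref{eq:g} yields $\ip{g_t}{u^\omega-u^t}\le2\gamma h^2$. \hfill$\blacksquare$

\head{Implications.} Since $10d\le10^d$, Theorems 1 and 2 give
\[
\tfrac1{400}\,\gamma\lambda N^{-2/d}\le\mathcal E(N)\le40000\,\gamma\lambda N^{-2/d}.
\]
Thus a state penalty, as envisaged in \cite{baheri}, is optimal in order once it is given the form \eqref{eq:C}, revised between calls and followed by mixing. No regularity of the dynamics or of $p_r$ is needed, and solver errors do not accumulate. The remaining work consists of linear programs and of finding balanced points in dimension $(d+1)k\le N/5$. Random walks find such points with high probability in polynomial time \cite{bertsimas}.

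\head{Theorem 3.} \textit{For all $N\ge2$ and $1\le b\le N$,}
\[
\mathcal E_b(N)\ge\frac{\gamma\lambda}{16}\,\big(3600\,b^3\ln N\big)^{-2/d}.
\]

\head{PROOF.} We hide one perfect action behind $\ell=b+1$ levels of decoys. Put
\[
n=\lceil32\ell^2\ln(16\ell N)\rceil,\quad m=2\ell n,\quad L=8\ell N\,m!,
\]
and $\sigma_i=(\ell+1-i)/(4\ell)$ for $1\le i\le\ell$. Take a dispatch environment with $m$ sites. Let $\hat q_1,\dots,\hat q_\ell$ be independent empirical measures, each of $n$ independent samples from $q$.

For an ordering $\tau$ of the sites, let $H_j^\tau$ be the set of its first $j$ sites. Define a distribution $P_{i,\tau}$ by
\[
P_{i,\tau}(H_j^\tau)=\min\{1,\ \hat q_i(H_j^\tau)+\sigma_i\},\qquad1\le j\le m.
\]
Relative to $\hat q_i$, only the first site gains mass, and it gains at most $\sigma_i$. Thus
\begin{equation}\label{eq:near}
\TV(P_{i,\tau},\hat q_i)\le\sigma_i\le1/4.
\end{equation}
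For each pair $(i,\tau)$, create $L^{\ell+1-i}$ actions with distribution $P_{i,\tau}$. They have \emph{type} $(i,\tau)$ and \emph{level} $i$. Add one action $a^*$ of level $\ell+1$ with distribution $q$. Assign the labels by a uniformly random bijection, independently of the samples.

Let $Y$ be the set of sites that occur in no sample. Then $q(Y)\ge1/2$, whereas \eqref{eq:near} gives $P_a(Y)\le1/4$ for all $a\ne a^*$. Consequently,
\begin{equation}\label{eq:need}
\TV(P_w,q)\ge(1-w(a^*))/4.
\end{equation}

Fix the random bits of an algorithm. We may assume that it respects its budget and produces an output on every sequence of answers. In the \emph{censored run}, each call of batch $t$ is answered by maximizing \eqref{eq:score} over the actions of level at most $t$. Let $\mathcal G_t$ consist of $\hat q_1,\dots,\hat q_t$ and the labels of each type of level at most $t$. In this run, the calls of batch $t$ are determined by $\mathcal G_{t-1}$.

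Condition on $\mathcal G_{t-1}$ and consider one such call $f$. Let $\tau$ order the sites by decreasing $\bar f$, breaking ties by index. Rank the labels by decreasing $f(0,\cdot)$, with smaller labels first among ties. Call $f$ \emph{typical} if:
\begin{enumerate}
\item $|\hat q_i(H_j^\tau)-j/m|\le1/(8\ell)$ for all $j$ and all $t\le i\le\ell$;
\item some action of type $(t,\tau)$ is ranked before every action of level greater than $t$.
\end{enumerate}
By the DKW inequality, the first condition fails with probability at most $2\ell e^{-n/(32\ell^2)}\le1/(8N)$. For the second, the labels not yet exposed are assigned uniformly. There are $L^{\ell+1-t}$ actions of type $(t,\tau)$ and at most $\ell\,m!\,L^{\ell-t}$ of level greater than $t$. The first of all these actions belongs to the latter group with probability at most $\ell\,m!/L=1/(8N)$. Summing over the at most $N$ calls, all calls of the censored run are typical with probability at least $3/4$.

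We claim that censoring does not change the answer to a typical call. Let $a$ have level $i$ with $t<i\le\ell$. By \eqref{eq:near} and the first condition,
\begin{align*}
P_a(H_j^\tau)&\le\hat q_i(H_j^\tau)+\sigma_i\\
&\le\hat q_t(H_j^\tau)+\tfrac1{4\ell}+\sigma_i\le\hat q_t(H_j^\tau)+\sigma_t.
\end{align*}
The final bound also holds for $a^*$, since $q(H_j^\tau)=j/m$. Hence every action $a$ of level greater than $t$ satisfies $P_a(H_j^\tau)\le P_{t,\tau}(H_j^\tau)$ for all $j$. Summation by parts gives $\ip{\bar f}{P_a}\le\ip{\bar f}{P_{t,\tau}}$. The action supplied by the second condition thus has either a larger score than $a$, or an equal score and a smaller label. This proves the claim.

By induction over the batches, the true and censored runs agree whenever all censored calls are typical. The output of the censored run is determined by $\mathcal G_b$. Given $\mathcal G_b$, the label of $a^*$ is uniform among more than $L$ labels, because level $\ell=b+1$ has not been exposed. The true output therefore satisfies
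\[
\mathbb E\,w(a^*)\le1/4+1/L\le1/2.
\]
By \eqref{eq:need}, $\mathbb E\,\TV(P_w,q)\ge1/8$. After averaging over the random bits, \eqref{eq:tv} gives an instance with expected loss at least $\frac{\gamma\lambda}{16}(m+1)^{-2/d}$. Finally, $\ell\le2b$ and $16\ell N\le32N^2\le N^7$, so
\[
m+1\le3584\,b^3\ln N+5b\le3600\,b^3\ln N.
\]
This completes the proof. \hfill$\blacksquare$

\head{Implications.} Fix $d,\gamma,\lambda$. With a bounded number of batches, loss $\varepsilon$ requires $\exp(\Omega(\varepsilon^{-d/2}))$ calls. This applies, for example, to any preset sweep over penalties and their weights. An algorithm making polynomially many calls in $1/\varepsilon$ needs $\Omega(\varepsilon^{-d/6}/\log^{1/3}(1/\varepsilon))$ batches. Running solvers in parallel therefore cannot remove the dimension from the exponent.

\head{Theorem 4.} \textit{For every $N\ge2$ and $d\ge1$, there is a list of at most $N$ penalties $C:B\to\R$ with the following property. In every MDP, submit the rewards $R-\lambda C$ to an $\eta$-accurate solver in one batch. Then, for every risk distribution, the best mixture of the answers has loss at most}
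\[
400\,\gamma\lambda\,(4d/\ln N)^{2/d}+\eta.
\]

\head{PROOF.} Set $h=7(4d/\ln N)^{1/d}$. If $h>1$, the zero penalty suffices, as in Theorem 2. Otherwise choose a maximal family $\omega_1,\omega_2,\ldots\in\mathcal F$ for which the sets $z^{\omega_t}+W$ are pairwise disjoint. By \eqref{eq:vol}, any such family has at most $N$ members. Use the penalties $C_{u^t}$ with $u^t=u^{\omega_t}$, which depend only on $N$ and $d$.

For every $\omega\in\mathcal F$, maximality implies that $z^\omega+W$ meets some $z^{\omega_t}+W$. Hence $\|u^\omega-u^t\|_\infty\le2h^2$. Whatever the risk distribution, \eqref{eq:g} now gives \eqref{eq:cert}. The certificate property bounds the loss by $8\gamma\lambda h^2+\eta$. \hfill$\blacksquare$

\head{Implications.} For bounded $b$, Theorems 3 and 4 give $\mathcal E_b(N)=\Theta(\gamma\lambda(\log N)^{-2/d})$, uniformly in $d$. The policies of Theorem 4 can also be computed before the risk distribution is chosen. A later change of $p_r$ only changes their weights.

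\section{Discussion}

The lower bounds do not depend on our use of a single criterion in \eqref{eq:J}. Their instances have $R=0$, and the proofs use only that the two coefficients in \eqref{eq:score} are positive and that $(a,P_a)$ determines the answer. They therefore hold, with the factor $\gamma$ replaced by $1$, when the penalty uses the stationary distribution while the return and the solver are discounted, as in \cite{baheri}. We do not claim the upper bounds for that pairing.

Our results count solver calls, and they take the worst case over MDPs of unrestricted size. The instances of Theorem 3, in particular, have very many actions. An algorithm that reads individual transitions or entire Q-tables has more information than our oracle supplies. Theorem 1 still limits it if it outputs a mixture of $N$ deterministic policies, but we leave its general complexity open. The correct dependence on $b$ between the bounded and the fully adaptive regimes is also open.

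\section{Conclusions}

We have determined how accurately an OT-penalized RL problem can be solved by giving modified rewards to a risk-neutral solver. The minimax loss is $\Theta(\gamma\lambda N^{-2/d})$ with $N$ adaptive calls, and $\Theta(\gamma\lambda(\log N)^{-2/d})$ with a bounded number of batches. Penalties built from prices on a grid of hubs attain both rates, and no other choice of rewards improves either by more than a constant factor.

\end{document}
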